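\documentclass[11pt,a4paper,oneside]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{teo}{\underline{Theorem}}[section]
\newtheorem{prop}{\underline{Proposition}}[section]
\newtheorem{lem}{\underline{Lemma}}[section]
\newenvironment{pf}{\begin{flushleft}Proof\end{flushleft}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{Logarithmic and exponential waiting times for the continuum time Minority Game in the symmetric phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to reach the stationary state, in total variation, in the Minority Game with $N$ agents, two strategies, $\alpha N$ random information patterns and learning rate $\Gamma<\infty$. In the continuum time limit we keep the dependence of the noise on the current volatility. For $\alpha<\alpha_c$, bounded initial scores and $\Gamma<4\alpha/(1+\sqrt\alpha)^2$, the waiting time from the worst start in a ball has order $\log N$ and there is cutoff. Under the same assumptions the discrete game needs order $N\log N$ rounds. For bounded i.i.d.\ initial scores, a fixed nondegenerate value of $\Gamma/\alpha$ and small $\alpha$, we prove a dichotomy for the continuum limit: the waiting time is logarithmic with cutoff or exponential in $N$, according to the number of roots of an explicit scalar equation. Finally, for small $\alpha$ and suitable $\Gamma$, the low volatility produced in the continuum limit by an asymmetric initial condition is not stationary, although it lasts an exponentially long time.
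\end{abstract}

\section{Introduction}
The Minority Game (MG) \cite{CZ}, a stylized form of the El Farol problem \cite{Arthur}, is a repeated game in which adaptive agents try to take the action that most of the others avoid. Most of its theory concerns the stationary state. This paper asks how long the game takes to get there, and how the answer depends on the initial scores.

We use the notation of \cite{MC,Ortisi}. There are $N$ agents and $P=\lfloor\alpha N\rfloor$ information patterns. The number $\alpha$ is fixed as $N\to\infty$, and we do not distinguish it from $P/N$. Agent $i$ holds two strategies $a_{+,i},a_{-,i}\in\{\pm1\}^P$, whose entries are independent fair signs. Put
$$
\xi_i^\mu=\frac{a_{+,i}^\mu-a_{-,i}^\mu}{2},\qquad \Theta^\mu=\sum_{i=1}^N\frac{a_{+,i}^\mu+a_{-,i}^\mu}{2}.
$$
The state is the vector $y$ of rescaled score differences. In each round a pattern $\mu$ is drawn uniformly, and the agents independently choose $s_i=\pm1$ with mean $\tanh y_i$ \cite{CGGS}. Then
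\be\label{game}
y_i\longmapsto y_i-\frac{\Gamma}{P}\,\xi_i^\mu A,\qquad A=\Theta^\mu+\sum_j\xi_j^\mu s_j .
\ee
With a bar for the average over $\mu$, and $P/\Gamma$ rounds as the unit of time, the continuum time limit of Marsili and Challet \cite{MC} is
\be\label{sde}
dy_i=\Big(-\overline{\xi_i\Theta}-\sum_j\overline{\xi_i\xi_j}\tanh y_j\Big)dt+(\Sigma(y)\,dW)_i,\qquad
(\Sigma\Sigma^T)_{ij}=\frac{\Gamma\sigma^2(y)}{\alpha N}\,\overline{\xi_i\xi_j}.
\ee
In \cite{MC} the volatility $\sigma^2$ is eventually treated as a self-consistent constant. Like Ortisi \cite{Ortisi}, we keep it as a function of $y$. We take it to be the mean of $A^2$ given $y$:
$$
\sigma^2(y)=\overline{\Big(\Theta+\sum_i\xi_i\tanh y_i\Big)^2}+\sum_i\overline{\xi_i^2}\,\sech^2y_i .
$$

The replica method \cite{CMZ} separates a symmetric phase $\alpha<\alpha_c$ from an asymmetric one. With $Z$ a standard Gaussian, the critical value can be written as
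$$
\alpha_c=\max_{m:\R\to[-1,1]}\frac{(\E\, Zm(Z))^2}{1+\E\, m(Z)^2}=0.3374\ldots
$$
Ortisi \cite{Ortisi} posed the problem of bounding the total variation waiting time of (\ref{sde}) in terms of $N$ and the initial asymmetry, and stated a polynomial bound for $\alpha>\alpha_c$. That statement cannot hold. In this phase there is no invariant probability measure (Proposition \ref{exist}), as the frozen agents of \cite{MC} suggest. The argument in \cite{Ortisi} uses $\overline{\xi_i\Theta}\to0$, whereas the variance of this quantity tends to $1/(4\alpha)$.

The question therefore belongs to the symmetric phase. There, simulations and nonrigorous theory find states of high and of low volatility, depending on the initial scores \cite{GMS,HC,MC}. We know of no earlier bound on the waiting time in this phase. We prove the following, with probability tending to one over the disorder. In items 1--3 the waiting time refers to the worst start in a ball around $y(0)$, defined in section \ref{prelim}.
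\begin{enumerate}
\item If $\alpha<\alpha_c$, $\Gamma<4\alpha/(1+\sqrt\alpha)^2$ and the initial scores are bounded, then (\ref{sde}) has waiting time of order $\log N$. The distance to equilibrium falls from nearly one to nearly zero in a window of bounded length (Theorem \ref{slow}).
\item Under the same assumptions the discrete game, observed at even rounds, needs order $N\log N$ rounds (Theorem \ref{discrete}).
\item Let the initial scores be i.i.d.\ copies of a bounded variable $Y$, fix $\Gamma/\alpha$, and consider the equation
$$
\frac{\Gamma}{4\alpha}\,\E\sech^2\big(Y+rZ/\sqrt2\big)=1,\qquad r\geq0 .
$$
Suppose that its roots are positive and simple, and that $\alpha$ is small. The waiting time of (\ref{sde}) is logarithmic, with cutoff, if there is at most one root. Otherwise it is exponential in $N$ (Theorem \ref{dich}).
\item The long wait can occur from $y(0)$ itself. Let $y_i(0)=b$ for all $i$, with $\cosh^2b>3/2$. For small $\alpha$ and an interval of values of $\Gamma$, the solution of (\ref{sde}) keeps for an exponential time a volatility far below the stationary one. Two-valued initial conditions do the same for every $\Gamma$ above a constant multiple of $\alpha$ (Theorem \ref{meta}).
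\end{enumerate}

The dichotomy resembles that of the Curie--Weiss model \cite{LLP}. Here, however, the drift comes from a convex potential, and the metastability is created by the noise coefficient. Cutoff for log-concave Langevin dynamics is due to Salez \cite{Salez}. Our proof of cutoff adapts the transport argument of Pedrotti and Salez \cite{PS} to state dependent noise and local contraction; see \cite{Ped,ULA} for other extensions.

Section \ref{prelim} reduces the model to a noisy gradient descent and collects estimates. Section \ref{conv} contains the main results, section \ref{concl} discusses their scope, and the Appendix states the published theorems that we use.

\section{Preliminaries}\label{prelim}
Let $X$ be the $N\times P$ matrix $(\xi_i^\mu/\sqrt N)$, with rows $X_i$. Put $\omega=\Theta/\sqrt N$ and $\eta=\Gamma/\alpha$. Both dynamics stay in the affine space $y=y(0)+Xu$, $u\in\R^P$. Define
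$$
F(u)=\omega\cdot u+\sum_i\log\cosh y_i,\qquad G=\nabla F=\omega+X^T\tanh y,
$$
$$
H=\nabla^2F=X^T{\rm diag}(\sech^2y_i)X,\qquad q^2=|G|^2+\tr H .
$$
Given $\mu$, the variable $A/\sqrt N$ has mean $G_\mu$ and variance $H_{\mu\mu}$, so $\sigma^2=q^2/\alpha$. A round of the game subtracts $\eta A/\sqrt N$ from $u_\mu$. After dividing time by the constant $\alpha$, equation (\ref{sde}) is the image of
\be\label{usde}
du=-G(u)\,dt+\theta(u)\,dW,\qquad \theta^2=\eta q^2/P,
\ee
where $W$ is now $P$-dimensional. For $\alpha<\alpha_c$ the matrix $X$ is injective with probability tending to one, so we work with $u$. We write $L$ for the generator of (\ref{usde}) and $\cP_t$ for its semigroup.

Throughout, $|y_i(0)|\le B$ with $B$ independent of $N$, and $B_R=\{|u|\le R\sqrt N\}$. Let $\nu_u(t)$ be the law at time $t$ from $u$, let $\pi$ be the invariant measure, and let $\|\cdot\|$ denote total variation distance. The waiting times are
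$$
T_u(\eps)=\inf\{t:\|\nu_u(t)-\pi\|\le\eps\},\qquad T(\eps)=\sup_{u\in B_R}T_u(\eps).
$$
Here $R$ is any sufficiently large number independent of $N$, and $\eps\in(0,1/2)$ is fixed. We say that the waiting time is \emph{logarithmic with cutoff} if
$$
c\log N\le T(1-\eps)\le T(\eps)\le C\log N,\qquad \sup_{u\in B_R}\big(T_u(\eps)-T_u(1-\eps)\big)\le C\log\frac1\eps .
$$
Positive constants $c,C$ may change from line to line and never depend on $N$ or $\eps$. Constants $k,K$ do not depend on $\alpha$ either. We always take $N$ large. The abbreviation w.h.p.\ means with probability tending to one over the strategies, and over $y(0)$ when it is random. A prime on $G,H,q,\theta$ or $y$ denotes its value at a second point $u'$.

\begin{lem}\label{key}
For all $u,u'$,
$$
(q-q')^2\le|G-G'|^2+\sum_\mu\Big(\sqrt{H_{\mu\mu}}-\sqrt{H'_{\mu\mu}}\Big)^2\le\|X\|^2\,(u-u')\cdot(G-G').
$$
In particular $P(\nabla\theta\cdot w)^2\le\eta\|X\|^2\,w\cdot Hw$ for all $w$.
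\end{lem}
\begin{pf}
The first inequality is the triangle inequality. By the same inequality, the sum over $\mu$ is at most $\sum_i|X_i|^2(\sech y_i-\sech y_i')^2$, and $|X_i|\le\|X\|$. The plane curve $(\tanh,\sech)$ has speed $\sech$. Hence Cauchy--Schwarz gives
$$
(\tanh y_i-\tanh y_i')^2+(\sech y_i-\sech y_i')^2\le(y_i-y_i')(\tanh y_i-\tanh y_i').
$$
The right sides sum to $(u-u')\cdot(G-G')$. For the last claim let $u'\to u$.
\end{pf}

The next lemma is a routine application of Gaussian comparison and of the Lindeberg method as used in \cite{KM}.

\begin{lem}\label{ls}
For all $\alpha,\rho>0$, in probability,
$$
\sqrt{2/N}\min_{m\in[-\rho,\rho]^N}|\omega+X^Tm|\longrightarrow\max(\Lambda(\rho),0),
$$
where $\Lambda(\rho)=\min_{|m(\cdot)|\le\rho}\big[\sqrt{\alpha(1+\E m(Z)^2)}-\E Zm(Z)\big]$. The function $\Lambda$ is continuous and strictly decreasing, and $\Lambda(1)$ has the sign of $\alpha-\alpha_c$.
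\end{lem}
\begin{pf}
First let the strategies be standard Gaussians, so that $\omega$ and $X$ are independent. Write the norm as a maximum over the unit ball. Theorem \ref{cgmt} replaces the minimum by the positive part of
$$
\min_m\Big(\big|\omega+|m|z/\sqrt{2N}\big|+z'\cdot m/\sqrt{2N}\Big),
$$
with independent standard Gaussian vectors $z,z'$. Uniformly in $m$, the first term is $\sqrt{P(1+|m|^2/N)/2}+o(\sqrt N)$. The identity $\sqrt a=\min_{\tau>0}(\tau+a/\tau)/2$ separates the coordinates, with $\tau$ in a compact interval. By the law of large numbers, $\sqrt{2/N}$ times the last minimum tends to
$$
\min_{\tau>0}\Big[\frac{\sqrt\alpha}{2}\Big(\tau+\frac1\tau\Big)+\E\min_{|m|\le\rho}\Big(\frac{\sqrt\alpha\,m^2}{2\tau}-Zm\Big)\Big]=\Lambda(\rho).
$$
This formula shows continuity and strict monotonicity. The sign of $\Lambda(1)$ follows from the definition of $\alpha_c$.

To pass to signs, let $\Phi=-(\beta N)^{-1}\log\sum_m\exp(-\beta|f(m)|^2)$, where $f(m)=\omega+X^Tm$ and $m$ runs over a product grid of mesh $\delta$. In both models $\Phi$ is w.h.p.\ within $C\delta+C\beta^{-1}\log(1/\delta)$ of $\min|f|^2/N$. For a smooth test function $\psi$, the third derivative of $\psi(\Phi)$ in one entry $a^\mu_{\pm,i}$ is at most $C_\beta N^{-5/2}(1+\langle|f_\mu|^3\rangle)$, where the brackets denote the Gibbs average.

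The weight $e^{-\beta f_\mu^2}$ decreases in $|f_\mu|$, so deleting it increases $\langle|f_\mu|^3\rangle$. The remaining weights do not involve pattern $\mu$, so this average has bounded expectation. Replacing the $2NP$ entries one at a time therefore changes $\E\psi(\Phi)$ by $O(N^{-1/2})$. Let $\beta\to\infty$ and then $\delta\to0$.
\end{pf}

\begin{lem}\label{bounds}
Let $\alpha<\alpha_c$. W.h.p., for all $u$ and all $y(0)$ bounded by $B$,
$$
u\cdot G\ge c\sqrt N|u|-CN,\qquad ce^{-C|u|/\sqrt N}I\le H\le2I,\qquad cN\le q^2\le CN .
$$
For $\alpha\le1/4$, the constants in the first bound and in the upper bound on $q$ do not depend on $\alpha$.
\end{lem}
\begin{pf}
W.h.p.\ $\|X\|^2\le2$ and $|\omega|^2\le N$, which gives the upper bounds. By Theorem \ref{rmt} and a union bound, there is $\delta>0$ such that w.h.p.\ every matrix obtained by deleting at most $\delta N$ rows of $X$ has least singular value at least $c$. All but $\delta N$ scores satisfy $|y_i|\le B+2|u|/\sqrt{\delta N}$, and the lower bound on $H$ follows.

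Similarly, for $|v|=1$ the coordinates of $Xv$ of size at most $2/\sqrt{\delta N}$ have Euclidean norm at least $c$. So $\|Xv\|_1\ge c\sqrt N$. By Lemma \ref{ls} there are a fixed $\rho<1$ and $m\in[-\rho,\rho]^N$ with $|\omega+X^Tm|=o(\sqrt N)$. Thus
$$
\omega\cdot u+\|Xu\|_1\ge(1-\rho)\|Xu\|_1-o(\sqrt N)|u|\ge c\sqrt N|u| .
$$
This inequality survives the deletion of patterns, so the constant for $\alpha=1/4$ serves for all smaller $\alpha$. By convexity, $u\cdot G\ge F(u)-F(0)\ge c\sqrt N|u|-(2B+1)N$. Finally, $|G|^2\ge cN$ outside a ball $B_C$, and $\tr H\ge cN$ inside it.
\end{pf}

We need Harris' theorem with explicit constants. The proof is that of Hairer and Mattingly \cite{HM}.

\begin{lem}\label{harris}
Let $Q$ be a Markov kernel, and let $V\ge0$ satisfy $QV\le V/2+M$. Suppose that $\|Q(u,\cdot)-Q(u',\cdot)\|\le1-\delta$ whenever $V(u)+V(u')\le8M$. Then $Q$ has a unique invariant probability measure $\pi$, $\pi(V)\le2M$, and
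$$
\|Q^n(u,\cdot)-\pi\|\le(2+V(u)/M)\,e^{-\delta n/6}.
$$
\end{lem}
\begin{pf}
Give distinct points the distance $1+s$, where $s=\delta(V(u)+V(u'))/(4M)$. After one step of a maximal coupling, the expected distance is at most $1-\delta/2+s/2$ if $s\le2\delta$, and at most $1+3s/4$ otherwise. Both bounds are at most $(1-\delta/6)(1+s)$. The claims follow from this contraction.
\end{pf}

The following lemma compares the laws of $A$ in nearby states.

\begin{lem}\label{edge}
Let $f$ be the law of an integer plus a sum of independent Bernoulli variables, with cumulants $\kappa_j$ and with $\kappa_2$ large. There is a law $\tilde f$ on $\mathbb Z$ with $\|f-\tilde f\|\le C\kappa_2^{-4/3}$ and the following property. If $f'$ is another such law and $1/2\le\kappa_2'/\kappa_2\le2$, then the relative entropy satisfies
$$
{\rm KL}(\tilde f\,|\,\tilde f')\le Cd^2,\qquad d=\frac{|\kappa_1-\kappa_1'|}{\sqrt{\kappa_2}}+\sum_{j=2}^4\frac{|\kappa_j-\kappa_j'|}{\kappa_2}.
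$$
\end{lem}
\begin{pf}
The characteristic function has modulus at most $e^{-c\kappa_2t^2}$ on $[-\pi,\pi]$. Also $|\kappa_3|,|\kappa_4|\le\kappa_2$, and near zero the fourth order expansion of its logarithm has remainder $O(\kappa_2|t|^5)$. Fourier inversion gives the Edgeworth expansion
$$
f(j)=\frac{e^{-z^2/2}}{\sqrt{2\pi\kappa_2}}\,\Psi(z)+O(\kappa_2^{-2}),\qquad
\Psi=1+\frac{\kappa_3{\rm He}_3}{6\kappa_2^{3/2}}+\frac{\kappa_4{\rm He}_4}{24\kappa_2^2}+\frac{\kappa_3^2{\rm He}_6}{72\kappa_2^3},
$$
uniformly in $z=(j-\kappa_1)/\sqrt{\kappa_2}$. Here ${\rm He}_n$ are the Hermite polynomials. Define $\tilde f$ by clipping $\Psi$ to $[1/2,3/2]$, dropping the remainder and normalizing. The clipping is inactive for $|z|\le\log\kappa_2$. Summing the error over this range, and using Bernstein's inequality outside it, proves the first claim.

Let $D$ be the logarithm of the ratio of the two clipped weights $e^{-z^2/2}\Psi(z)$. If $d$ is smaller than an absolute constant, then $|D|\le Cd(1+z^6)$ and $|D|\le C+z^2/8$. Taking expectations under $\tilde f$,
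$$
{\rm KL}=\E D+\log\E e^{-D}\le\E(e^{-D}-1+D)\le\E D^2e^{|D|}\le Cd^2.
$$
For larger $d$, both laws are within constant factors of discrete Gaussians. Hence ${\rm KL}\le C(1+d^2)\le Cd^2$.
\end{pf}

For small $\alpha$, averages over agents are uniformly close to expectations. Let $Y$ be bounded, let $\xi$ be an independent copy of $\xi_1$, and set
$$
g(x)=\E\,\xi\tanh(Y+\xi\cdot x),\qquad \chi(r)=\tfrac12\,\E\sech^2(Y+rZ/\sqrt2).
$$
Then $g(0)=0$ and $\nabla g(0)=\chi(0)I$. Both $g$ and $\nabla g$ (in operator norm) are Lipschitz with absolute constants.

\begin{lem}\label{lln}
Let the $y_i(0)$ be i.i.d.\ copies of $Y$, independent of the strategies. Suppose that $\alpha$ is small in terms of a lower bound for $\chi(0)$. W.h.p.\ the minimizer $u^*$ of $F$ satisfies $|u^*|\le K\sqrt{\alpha N}/\chi(0)$, and for all $u$, with $x=(u-u^*)/\sqrt N$,
$$
\|H(u)-\nabla g(x)\|\le K\alpha^{1/4},\qquad |G(u)/\sqrt N-g(x)|\le K\alpha^{1/4}\min(1,|x|).
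$$
Here $K$ is absolute.
\end{lem}
\begin{pf}
Write $\E_N$ for the average over the pairs $(\xi_i,y_i(0))$. Intersections of two half-spaces in $\R^{P+1}$ have VC dimension $O(P)$. Apply Theorem \ref{vc} and integrate over level sets. W.h.p., for all $v,x$ and all continuous $\psi_1,\psi_2$ of bounded variation,
$$
|(\E_N-\E)\,\psi_1(\xi\cdot v)\psi_2(Y+\xi\cdot x)|\le K\sqrt\alpha\,\|\psi_1\|_*\|\psi_2\|_*,
$$
where $\|\cdot\|_*$ is the supremum norm plus the variation. Take $|v|=1$, $M=\alpha^{-1/4}$ and $\psi_1(z)=\min(z^2,M)$. The case $\psi_2=1$ gives
$$
\E_N((\xi\cdot v)^2-M)_+\le\|X\|^2-\E\min((\xi\cdot v)^2,M)+K\alpha^{1/4}\le K\alpha^{1/4},
$$
because $\|X\|^2\le1/2+K\sqrt\alpha$ and $\E(\xi\cdot v)^4\le1$. The case $\psi_2=\sech^2$ then gives $\|H(\sqrt Nx)-\nabla g(x)\|\le K\alpha^{1/4}$. Taking for $\psi_1$ the identity clipped at $\pm M$, and $\psi_2=\tanh$, gives $|G(\sqrt Nx)/\sqrt N-g(x)|\le K\alpha^{1/4}$.

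The law of large numbers gives $|G(0)|^2\le2P$ w.h.p. Since $H\ge\chi(0)I/2$ on $B_{k\chi(0)}$, the bound on $u^*$ follows. Recentring at $u^*$ changes the errors by at most $K\alpha^{1/4}$. Integrating the Hessian bound from $u^*$ gives the factor $|x|$.
\end{pf}

\section{Convergence to the Invariant Measure}\label{conv}
We first decide when an invariant measure exists, and then give a criterion for fast convergence. For $\alpha<\alpha_c$ we fix a realization of the disorder for which the preceding lemmas hold. In particular $c\le\theta\le C$ and $|\nabla\theta|\le C/\sqrt N$ everywhere.

\begin{prop}\label{exist}
{\it i)} If $\alpha>\alpha_c$, w.h.p.\ equation (\ref{sde}) has no invariant probability measure. The same holds with any bounded function in place of $\sigma^2$.

{\it ii)} If $\alpha<\alpha_c$, w.h.p.\ equation (\ref{usde}) has a unique invariant probability measure $\pi$, and $T(\eps)\le e^{CN}$. For every $R$ there is $R'$ such that, starting from a point of $B_R$ or from $\pi$,
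\be\label{tail}
\pr\{u_t\notin B_{R'}\mbox{ for some }t\le\sqrt N\}\le e^{-N},\qquad \sup_t\E\,|u_t|^41_{\{u_t\notin B_{R'}\}}\le e^{-N}.
\ee
\end{prop}
\begin{pf}
{\it i)} For a stationary solution, $(y(t)-y(0))/t$ tends to zero in probability and is bounded in $L^2$ for $t\ge1$. So the mean drift vanishes, that is, $X(\omega+X^Tm)=0$ for $m=\E\tanh y$. Thus a point of $[-1,1]^N$ minimizes $|\omega+X^Tm|$ over $\R^N$. This contradicts Lemma \ref{ls}, because $\Lambda(1)>\max(\Lambda(2),0)$.

{\it ii)} Put $\langle u\rangle=\sqrt{N+|u|^2}$. By Lemma \ref{bounds}, $L\langle u\rangle\le C\sqrt N$ everywhere, and $L\langle u\rangle\le-c\sqrt N$ outside a ball $B_C$. For small $c_1$ the function $V=\exp(c_1\sqrt N\langle u\rangle)$ therefore satisfies $LV\le-V+e^{CN}$.

Couple two solutions by reflection \cite{LR}. Since $F$ is convex, their distance $\rho$ satisfies, until they meet,
$$
d\rho\le\frac{P(\theta-\theta')^2}{2\rho}\,dt+(\theta+\theta')\,d\beta\le C\rho\,dt+(\theta+\theta')\,d\beta,
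$$
with $\beta$ a Brownian motion. Hence $e^{-Ct}\rho_t$ is at most $\rho_0$ plus a martingale whose quadratic variation grows at rate at least $c$ on $[0,1]$. If $\rho_0\le C\sqrt N$, the solutions meet by time one with probability at least $e^{-CN}$. Lemma \ref{harris} applies to $\cP_1$ and gives $\pi$, the bound on $T$, and $\pi(V)\le e^{CN}$. Uniqueness makes $\pi$ invariant for every $\cP_t$.

Finally, (\ref{tail}) follows from $\sup_t\E V(u_t)\le e^{CN}$ and the maximal inequality for the supermartingale $V(u_t)+(\sqrt N-t)e^{CN}$.
\end{pf}

\begin{prop}\label{crit}
Let $\alpha<\alpha_c$. Suppose that on a closed set $\mathcal G$
\be\label{contr}
P(\nabla\theta\cdot w)^2\le(2-c)\,w\cdot Hw\quad\mbox{for all }w.
\ee
Suppose also that for every $R$, uniformly over starts in $B_R$, the process stays in $\mathcal G$ during $[C_R,\sqrt N]$ with probability at least $1-e^{-c_RN}$. Then the waiting time is logarithmic with cutoff.
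\end{prop}
\begin{pf}
\emph{Gradient bounds.} The derivative of the flow in a unit direction solves $dw=-Hw\,dt+(\nabla\theta\cdot w)\,dW$. The drift of $|w|^2$ is $-2w\cdot Hw+P(\nabla\theta\cdot w)^2$, and $\E|w_t|^4\le e^{Ct}$ from every start. On $\mathcal G\cap B_{R'}$ this drift is at most $-c|w|^2$. Stop at the first time after $C_R$ at which the process is outside this set. By Cauchy--Schwarz, the stopped paths contribute at most $e^{Ct-cN}$ to $\E|w_t|^2$. Thus, for every $R$, every $1$-Lipschitz $f$ and $t\le\sqrt N$,
\be\label{grad}
|\nabla\cP_tf|\le Ce^{-ct}\ \mbox{ on }B_R,\qquad |\nabla\cP_tf|\le e^{Ct}\ \mbox{ on }\R^P,
\ee
with constants depending on $R$. Theorem \ref{bel} also gives $|\nabla\cP_1f|\le C\sup|f|$ for bounded $f$.

\emph{Upper bound.} Let $W_1$ be the Wasserstein distance and let $u\in B_R$. Compose $\cP_{s+1}f$ with the projection onto $B_{R'}$. By (\ref{tail}) and (\ref{grad}), for $s\le\sqrt N$ and all $t$,
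\be\label{wtv}
\|\nu_u(t+s+1)-\pi\|\le Ce^{-cs}\,W_1(\nu_u(t),\pi)+e^{-N/2}.
\ee
At $t=0$ we have $W_1\le C\sqrt N$. Therefore $T(\eps)\le C\log N$.

\emph{Window.} For $1$-Lipschitz $f$ and $t\le\sqrt N$, It\^o's formula, (\ref{tail}) and (\ref{grad}) give
$$
\Var_{\nu_u(t)}f=\int_0^t\E\big[\theta^2|\nabla\cP_{t-s}f|^2(u_s)\big]ds\le C .
$$
The same bound holds for $\pi$, since $\|\nu_u(\sqrt N)-\pi\|\le e^{-c\sqrt N}$ and both measures have fourth moments $O(N^2)$.

Suppose $\|\nu_u(t)-\pi\|\le1-\eps$. Then both measures dominate $\eps\lambda$ for some probability measure $\lambda$. By Cauchy--Schwarz, the mean of $f$ under either of them is within $C/\sqrt\eps$ of $\lambda(f)$. Hence
\be\label{tvw}
W_1(\nu_u(t),\pi)\le C/\sqrt\eps .
\ee
Inserting this in (\ref{wtv}) bounds the window.

\emph{Lower bound.} Let $\bar\theta=\pi(\theta)$. The variance bound gives $P\Var_\pi\theta\le C$. Drive with the same noise a stationary solution $u$ of (\ref{usde}) and a stationary solution of $dv=-G(v)\,dt+\bar\theta\,dW$. The latter is reversible and also satisfies (\ref{tail}). Strong convexity on $B_{R'}$ gives
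$$
\frac{d}{dt}\E|u_t-v_t|^2\le-c\,\E|u_t-v_t|^2+C.
$$
After a shift of the time origin, $\E|u_t-v_t|^2\le C$ for all $t\ge0$.

Let $m=\E v_0$ and $M=\E|v_0-m|^2$. Integration by parts gives $\bar\theta^2P/2=\E(v_0-m)\cdot G(v_0)\le C\sqrt{MN}$, so $M\ge cN$. By the spectral theorem and Jensen's inequality, $\E(v_0-m)\cdot(v_t-m)\ge M\exp(-t\bar\theta^2P/(2M))$. Consequently
$$
\E(u_0-m)\cdot(u_t-m)\ge cNe^{-Ct}-C\sqrt N .
$$
Take $t=T(1-\eps)+1$. For $u_0\in B_R$, (\ref{tvw}) gives $|\E[u_t|u_0]-m|\le C/\sqrt\eps$. For large $R$ the other starts are negligible, so the left side is at most $C\sqrt{N/\eps}$. This forces $t\ge c\log N$.
\end{pf}

\subsection{Minority Game with slow learning}

\begin{teo}\label{slow}
Let $\alpha<\alpha_c$ and $\Gamma<4\alpha/(1+\sqrt\alpha)^2$. W.h.p., for every initial condition bounded by $B$, the waiting time of (\ref{sde}) is logarithmic with cutoff.
\end{teo}
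\begin{pf}
By Theorem \ref{rmt}, $\eta\|X\|^2\le2-c$ w.h.p. By Lemma \ref{key}, Proposition \ref{crit} applies with $\mathcal G=\R^P$.
\end{pf}

We now turn to the game itself. The number $A$ has the parity of $N$, so for odd $N$ the chain is periodic. We therefore observe it at even rounds. Its state space $\mathbb L$ is $2\eta N^{-1/2}\mathbb Z^P$ for even $N$. For odd $N$ it is $\eta N^{-1/2}$ times the set of integer vectors with even sum. In the next theorem, starts lie in $\mathbb L\cap B_R$ and time is counted in rounds.

\begin{teo}\label{discrete}
Under the assumptions of Theorem \ref{slow}, w.h.p.\ the game (\ref{game}) at even rounds has a unique invariant probability measure on $\mathbb L$. For every start $u$, and in particular for $u=0$,
$$
cN\log N\le T_u(1-\eps)\le T_u(\eps)\le C\log(1/\eps)\,N\log N .
$$
\end{teo}
\begin{pf}
A superscript $+$ denotes the value after one round. We have $|u^+-u|\le\eta\sqrt N$, $\E|u^+-u|^2=\eta^2q^2/P\le C$, and
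$$
\E\langle u^+\rangle-\langle u\rangle\le\frac{-2\eta\,u\cdot G+\eta^2q^2}{2P\langle u\rangle}.
$$
By Lemma \ref{bounds}, for small $c_1$ the function $V=\exp(c_1\langle u\rangle/\sqrt N)$ satisfies
\be\label{lyap}
\E V^+\le(1-c/P)V+C/P .
\ee
By Lemma \ref{harris}, existence, uniqueness and the upper bound follow once we show this: two copies started in a given ball can be made to meet within $CP\log P$ rounds, with probability at least $c$. We use three stages.

\emph{Stage 1: parities.} This stage is needed only for odd $N$. Pair up the coordinates where the parities of the two copies differ. When one copy draws a member of a pair, let the other copy draw its partner. Otherwise use the same pattern. Each pair is removed with probability $2/P$ per round. After $\lceil P\log P\rceil$ rounds, with probability at least $1/2$, both copies lie in a ball $B_C$ and $\Delta=u'-u\in2\eta N^{-1/2}\mathbb Z^P$. Using the same patterns preserves this last property.

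\emph{Stage 2: reaching a bounded distance.} Use the same pattern, and couple $A$ and $A'$ optimally in mean square. By Theorem \ref{rio},
$$
\frac1N\E[(A-A')^2|\mu]\le(G_\mu-G'_\mu)^2+\Big(\big|\sqrt{H_{\mu\mu}}-\sqrt{H'_{\mu\mu}}\big|+\frac{C}{\sqrt N}\Big)^2 .
$$
Lemma \ref{key} and $\eta\|X\|^2\le2-c$ then give
$$
\E|\Delta^+|^2\le|\Delta|^2-\frac cP\,\Delta\cdot(G'-G)+\frac CP .
$$
The scalar product is nonnegative, and it is at least $c|\Delta|^2$ when both copies lie in a given ball. As in the weak Harris theorem \cite{HMS}, consider
$$
D=\big(M^2+|\Delta|^2\big)^{1/2}\big(1+\beta U\big)^{1/2},\qquad U=V(u)+V(u').
$$
We bound $\E D^+$ by Cauchy--Schwarz, so it suffices to control the relative expected increase of each bracket.

By (\ref{lyap}) there is $U_0$, independent of $\beta\le1$, such that this increase for $1+\beta U$ is at most $-c\beta/P$ if $U>U_0$. It is at most $C\beta/P$ in all cases. For $M^2+|\Delta|^2$ it is always at most $C/(M^2P)$, with an additional term $-c/P$ if $U\le U_0$ and $|\Delta|\ge M$. In the remaining region $D$ is bounded. Choosing $\beta$ small and then $M$ large gives $\E D^+\le(1-c/P)D+C/P$. So after $CP\log P$ rounds, with probability at least $1/2$, both copies lie in a ball $B_C$ and $|\Delta|\le C$.

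\emph{Stage 3: meeting.} We compare shifted path laws, in the spirit of \cite{AC}. Restart the clock and put $n=\lceil2P\log P\rceil$. Let $\Delta_t$ be $\Delta$ with the coordinates drawn in the first $t$ rounds set to zero. Then $\E|\Delta_t|^2\le Ce^{-t/P}$. Let $\mathbb Q$ be the joint law of the patterns and $(u_t)$, and $\mathbb Q'$ that of the patterns and $(u'_t-\Delta_t)$. Both paths have the same starting point. Stop them at time $n$, or on leaving $B_{R_t}$, where $R_t=R_1+\delta t/P$.

Given the pattern $\mu$, the value of $A$ is a constant plus twice the number of agents with $\xi_i^\mu s_i=1$. This count is a Bernoulli sum with $\kappa_2=NH_{\mu\mu}/4\ge cNe^{-CR_t}$. Under $\mathbb Q'$ the count is computed at $u_t+\Delta_t$, and the integer $\sqrt N\Delta_{t,\mu}/(2\eta)$ is subtracted. Hence
$$
|\kappa_1-\kappa_1'|\le C\sqrt N\big(|G_\mu-G'_\mu|+|\Delta_{t,\mu}|\big),\qquad |\kappa_j-\kappa_j'|\le C\sqrt N|\Delta_t|\quad(j=2,3,4).
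$$
The average over $\mu$ of the quantity $d^2$ in Lemma \ref{edge} is therefore at most $Ce^{C_2R_t}|\Delta_t|^2/P$. Fix $\delta$ so small that $C_2\delta\le1/2$ and $\kappa_2\ge N^{0.9}$ up to time $n$.

Replace each transition law by its approximation from Lemma \ref{edge}. This changes $\mathbb Q$ and $\mathbb Q'$ by $O(nN^{-1.2})=o(1)$ in total variation. By the chain rule, the new laws satisfy
$$
{\rm KL}(\tilde{\mathbb Q}\,|\,\tilde{\mathbb Q}')\le\frac CP\sum_{t\ge0}e^{C_2R_t-t/P}\le C_3 .
$$
Let $\mathcal E$ be the event that the path stays in the growing balls and all patterns are drawn. By (\ref{lyap}) and the maximal inequality, an exit during the $j$th block of $P$ rounds has $\mathbb Q$-probability at most $Ce^{-c_1(R_1+\delta j)}$. So $\mathbb Q(\mathcal E)\ge0.9$ for large fixed $R_1$.

The positive part of $\log(d\tilde{\mathbb Q}/d\tilde{\mathbb Q}')$ has $\tilde{\mathbb Q}$-mean at most $C_3+1$. By Markov's inequality, the common part of $\mathbb Q$ and $\mathbb Q'$ gives $\mathcal E$ mass at least $0.7e^{-10(C_3+1)}-o(1)$. On $\mathcal E$ we have $\Delta_n=0$. This completes the upper bound.

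\emph{Lower bound.} Let $\bar\pi$ be the average of $\pi$ and its image after one round. It is invariant for single rounds, and $\bar\pi(V)\le C$. Only an update of coordinate $\mu$ can change $u_\mu$, so the $\bar\pi$-law of $u_\mu$ equals its law after such an update. The atoms of a Bernoulli sum are at most $\min(1,C\kappa_2^{-1/2})$, which is at most $CN^{-a}V(u)$ for a small constant $a>0$.

Since $\pi\le2\bar\pi$, the $\pi$-expected number of coordinates equal to those of a given start is at most $CN^{1-a}$. After at most $(a/2)P\log P$ rounds, on the other hand, at least $P^{1-a/2}/2$ coordinates are untouched with probability tending to one. This follows from Chebyshev's inequality, since the variance of their number is at most its mean. So the total variation distance tends to one.
\end{pf}

\subsection{Minority Game with small $\alpha$}
In the rest of the section we consider only the continuum limit, with i.i.d.\ initial scores as in Lemma \ref{lln}. Write $x=(u-u^*)/\sqrt N$, $r=|x|$ and $\hat x=x/r$. Then
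\be\label{radial}
Lx_\mu=-\frac{G_\mu}{\sqrt N},\qquad Lr^2=\frac{\eta q^2}{N}(1-h),\qquad h=\frac{2(u-u^*)\cdot G}{\eta q^2}.
\ee

\begin{lem}\label{trap}
Let $\varphi$ be $\pm x_\mu$ or $\pm r^2$, and let $\mathcal D$ be closed. Fix $a<a'<a''$ and $\kappa,\delta>0$ independently of $N$. Suppose that $L\varphi\le-\kappa$ on $\mathcal D\cap\{a\le\varphi\le a''\}$, and that $\varphi(u_0)\le a'$. With probability at least $1-e^{-cN}$, until time $e^{cN}$ or the exit from $\mathcal D$, we have $\varphi<a''$, and also $\varphi\le a+\delta$ from time $C$ on.
\end{lem}
\begin{pf}
The martingale $M_t=\int_0^t1_{\{a\le\varphi\le a''\}}\theta\nabla\varphi\cdot dW$ has quadratic variation at most $C/N$ per unit time. Let $\delta'=\min(\kappa,\delta,a''-a')/2$. By the exponential martingale inequality and a union bound, with the stated probability $|M_t-M_s|\le\delta'(1+t-s)$ for all $s\le t\le e^{cN}$. During any interval $[s,t]$ spent in $\mathcal D\cap\{a\le\varphi\le a''\}$, the increase of $\varphi$ is then at most $\delta'-\kappa(t-s)/2$. Both claims follow.
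\end{pf}

\begin{teo}\label{dich}
Let the $y_i(0)$ be i.i.d.\ copies of a bounded variable $Y$, independent of the strategies. Fix $\eta>0$ such that $\eta\chi(0)\neq2$ and the positive roots of
$$
\eta\chi(r)=2
$$
are simple. Let $n$ be their number. There is $\alpha_0>0$ such that, for $\alpha<\alpha_0$ and $\Gamma=\eta\alpha$, the following holds w.h.p.\ for equation (\ref{sde}).
\begin{itemize}
\item[i)] If $n\le1$, the waiting time is logarithmic with cutoff.
\item[ii)] If $n\ge2$, then $e^{cN}\le T(\eps)\le e^{CN}$.
\end{itemize}
\end{teo}
\begin{pf}
Since $\chi(r)\to0$ at infinity, $n$ is finite. Each statement about paths below follows from Lemma \ref{trap}, and holds until time $e^{cN}$ with probability at least $1-e^{-cN}$.

\emph{Confinement.} By Lemma \ref{bounds}, $Lr^2\le-1$ for $r\ge R_0$. Here $R_0$ is independent of $\alpha$, and we take it larger than every root plus one. From any $B_R$, the process enters $\{r\le R_0+1\}$ in bounded time and stays there.

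Put $\phi=\sech^2$ and $\zeta_\mu=\sum_{\nu\ne\mu}\xi^\nu x_\nu$. Then
\be\label{gmu}
g_\mu(x)=\frac14\int_{-x_\mu}^{x_\mu}\E\,\phi(Y+\zeta_\mu+s)\,ds .
\ee
So $g_\mu/x_\mu\ge k$ when $r\le R_0+1$. By Lemma \ref{lln}, $L(\pm x_\mu)\le-\alpha^{1/4}$ there as soon as $\pm x_\mu\ge K_1\alpha^{1/4}$. By a union bound over $\mu$, the process enters
$$
\mathcal D=\{r\le R_0+1,\ \|x\|_\infty\le2K_1\alpha^{1/4}\}
$$
in bounded time and stays there. If initially $r\le R_0$ and $\|x\|_\infty\le K_1\alpha^{1/4}$, it stays in $\mathcal D$ from time zero.

\emph{The coefficients on $\mathcal D$.} The diagonal entries of $\nabla g$ are $\frac12\E\phi(Y+\xi\cdot x)+O(\|x\|_\infty)$. Integrating in two coordinates as in (\ref{gmu}), the off-diagonal entries are
$$
\tfrac14x_\mu x_\nu\big(\E\phi''(Y+\xi\cdot x)+O(\|x\|_\infty)\big).
$$
Lindeberg's replacement of $\xi\cdot x$ by $rZ/\sqrt2$ costs $O(r^2\|x\|_\infty)$, and $\chi'(r)=\frac r4\E\phi''(Y+rZ/\sqrt2)$. Bound the off-diagonal errors in Hilbert--Schmidt norm, and use (\ref{gmu}) for $g$ itself. With Lemma \ref{lln} we obtain, on $\mathcal D$,
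\be\label{approx}
H=\chi(r)I+r\chi'(r)\hat x\hat x^T+O(\alpha^{1/4}),\qquad G/\sqrt N=\chi(r)x+O(\alpha^{1/4}).
\ee
Since $\tr H\le\alpha N$, it follows that
\be\label{ode}
Lr^2=r^2\chi(r)\big(\eta\chi(r)-2\big)+O(\alpha^{1/4}).
\ee
Call a radius stable if it is a root with $\chi'<0$, or if it is $0$ and $\eta\chi(0)<2$. Fix a small $d>0$, and then take $\alpha$ small. At distance at least $d$ from $0$ and from the roots, the first term of (\ref{ode}) dominates.

{\it ii)} If $n\ge2$, there are two stable radii $r_1\ne r_2$. From the start $x=r_j(1,\ldots,1)/\sqrt P$, the radius stays within $2d$ of $r_j$. The two laws at time $e^{cN}$ are thus at distance $1-o(1)$. One of them is at distance at least $1/2-o(1)$ from $\pi$. The upper bound is in Proposition \ref{exist}.

{\it i)} There is exactly one stable radius $r_1$. If $n=0$, then $r_1=0$ and (\ref{ode}) drives the process to $\{r\le2d\}$.

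If $n=1$, then $\eta\chi(0)>2$, and we must check that the process leaves the neighbourhood of $0$. For $r\le d$ write $G=\tilde H(u-u^*)$, where $\tilde H$ is the average of $H$ along the segment. Lemma \ref{lln} gives $\eta\tilde H\ge2I$. Hence
$$
N\,Lr^2=(u-u^*)\cdot(\eta\tilde H^2-2\tilde H)(u-u^*)+\eta\tr H\ge cN .
$$
In both cases the process enters $\mathcal G=\mathcal D\cap\{|r-r_1|\le2d\}$ in bounded time and stays there.

It remains to verify (\ref{contr}). We have
$$
q\,\nabla q\cdot w=G\cdot Hw-\sum_i|X_i|^2\sech^2y_i\,\tanh y_i\,(Xw)_i .
$$
Since $|X_i|^2\le\alpha$, Cauchy--Schwarz gives
$$
P(\nabla\theta\cdot w)^2\le\eta\Big(\frac{\sqrt{G\cdot HG}}{q}+\sqrt\alpha\Big)^2\,w\cdot Hw .
$$
By (\ref{approx}), the factor in front of $w\cdot Hw$ is at most $\eta(\chi(r_1)+r_1\chi'(r_1))$ on $\mathcal G$, up to an error that vanishes with $d$ and $\alpha$. This number is less than $2$ because $r_1$ is stable. Proposition \ref{crit} applies.
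\end{pf}

Since $\chi$ is analytic, the theorem excludes only countably many values of $\eta$. For the symmetric start $Y=0$ the function $\chi$ is strictly decreasing, so every $\eta\neq4$ falls under {\it i)}. For $Y=b$ with $\cosh^2b>3/2$ we have $\phi''(b)>0$, so $\chi$ initially increases. Then every nondegenerate $\eta$ between $2/\max\chi$ and $4\cosh^2b$ falls under {\it ii)}. At the same $\alpha$ and $\Gamma$, the initial asymmetry alone can thus change the waiting time from logarithmic to exponential.

\subsection{Waiting time from an asymmetric initial condition}
Theorem \ref{dich} does not say which of the competing states carries the invariant measure. We now show that it need not be the state reached from $y(0)$.

\begin{lem}\label{select}
Let $0<r_1<r_2$, and let $\bar h$ be a bounded measurable function equal to $1/2$ near zero, all independent of $N$. Suppose that $h\le\bar h(r)$ for $0<r\le r_2$, and that
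$$
\inf_{0<r\le r_1}\int_r^{r_2}\big(1-\bar h(s)\big)\frac{ds}{s}>0 .
$$
Then $\pi\{r\le r_1\}\le e^{-cN}$.
\end{lem}
\begin{pf}
For a radial function, $L\psi=\frac{\theta^2}{2N}\big(\psi''+(P-1-Ph)\psi'/r\big)$. For $r\le r_2$ set
$$
m(r)=\exp\Big(-\int_r^{r_2}(P-1-P\bar h(s))\frac{ds}{s}\Big),\qquad \psi'(r)=\frac{1}{m(r)}\int_0^{\min(r,r_1)}m(s)\,ds,
$$
and keep $\psi'$ constant for $r\ge r_2$. The function $\psi$ is quadratic near zero, and $\psi'$ is bounded and Lipschitz, so It\^o's formula applies. Since $\psi'\ge0$, we have $L\psi\ge(c/N)1_{\{r\le r_1\}}$ for $r<r_2$. The assumption gives $m\le e^{-cN}$ on $(0,r_1]$, hence $|L\psi|\le Ce^{-cN}$ for $r>r_2$. Now use $\pi(L\psi)=0$.
\end{pf}

\begin{teo}\label{meta}
Consider equation (\ref{sde}) in either of the following cases.
\begin{itemize}
\item[i)] All $y_i(0)$ equal $b$, where $\cosh^2b>3/2$. Moreover $\alpha<\alpha_0(b)$ and
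$$
\Gamma=4\alpha(1-\delta)\cosh^2b,\qquad \alpha^{1/5}\le\delta\le k_0/\log(1/\alpha).
$$
Put $s_-=K/\delta$ and $s_+=k/\alpha$. Here $k_0,k,K$ are suitable constants depending only on $b$.
\item[ii)] Independently, $y_i(0)=0$ with probability $p$, and $y_i(0)=b$ otherwise. Here $p>0$ is below an absolute constant, $\alpha<\alpha_0(p)$, $\Gamma\ge\alpha/p^2$ is arbitrary, and $b=K_1\eta p\sqrt{\log(1/p)}$. Put $s_-=4p^2/\alpha$ and $s_+=k/\alpha$. Here $K_1,k$ are suitable absolute constants.
\end{itemize}
Then w.h.p.\ the process started from $y(0)$ satisfies
$$
\pr\{\sigma^2(y(t))\le s_-N\mbox{ for all }t\le e^{cN}\}\ge1-e^{-cN},\qquad \pi\{\sigma^2\ge s_+N\}\ge1-e^{-cN},
$$
and $e^{cN}\le T_0(1-\eps)\le T_0(\eps)\le e^{CN}$.
\end{teo}
\begin{pf}
In each case we find a number $a$ larger than the initial radius such that $h\ge1+c$ for $a\le r\le2a$. By (\ref{radial}) and Lemma \ref{trap}, the process stays in $\{r\le2a\}$ for time $e^{cN}$. We then apply Lemma \ref{select} with $r_1>2a$. This gives the lower bound on the waiting time, and the upper bound is in Proposition \ref{exist}.

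Write $\bar G=G/\sqrt N$ and $\zeta=\xi\cdot x$. The variable $\zeta$ is symmetric, $\E\zeta^2=r^2/2$, and $\pr\{\zeta>t\}\le e^{-t^2/r^2}$ for $t>0$. We shall use
\be\label{hup}
h\le\frac{2r}{\eta|\bar G|}\le\frac{2r}{\eta\,\hat x\cdot\bar G}.
\ee

{\it i)} Here $\eta\chi(0)=2(1-\delta)$. Lemma \ref{lln} gives $|\bar G-\chi(0)x|\le K(\alpha^{1/4}+r)r$. Hence, for small $r$,
$$
h\ge\frac{1-K(\alpha^{1/4}+r+\alpha/r^2)}{1-\delta}.
$$
Take $a=K_2\sqrt{\alpha/\delta}$ with $K_2$ large. For small $\alpha$ we get $h\ge1+\delta/2$ on $[a,2a]$, and $a$ exceeds the initial radius. For $r\le2a$ we have $q^2\le K(r^2+\alpha)N$, so $\sigma^2\le KN/\delta$.

Next, Taylor's formula gives
$$
x\cdot g(x)=\E\,\zeta\tanh(b+\zeta)=\chi(0)r^2+\tfrac16\phi''(b)\,\E\zeta^4+O(r^6).
$$
Here $\phi''(b)>0$ and $\E\zeta^4\ge r^4/4$. By Lemma \ref{lln} and (\ref{hup}), there is $r_2$, depending only on $b$, such that $h\le1+3\delta-k_1r^2$ for $r\le r_2$. Also $\tr H\ge k\alpha N$ there, so $h\le1/2$ for $r\le k_2\sqrt\alpha$. Define $\bar h$ by these two bounds and put $r_1=r_2/2$. The infimum in Lemma \ref{select} is at least
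$$
\tfrac38k_1r_2^2-3\delta\log\frac{r_2}{k_2\sqrt\alpha},
$$
which is positive when $k_0$ is small. By convexity $\hat x\cdot\bar G$ increases along rays, so $|\bar G|\ge k$ for $r\ge r_1$. This gives $\sigma^2\ge kN/\alpha$ there.

{\it ii)} Put $\ell=\log(1/p)$ and $g=pg_0+(1-p)g_b$, where $g_b(x)=\E\,\xi\tanh(b+\zeta)$. Note that $\chi(0)\ge p/2$ for every $b$. So we may choose $\alpha_0(p)$, independently of $\Gamma$, such that $\alpha\le p^2$ and $|\bar G-g|\le p^2\min(1,r)$.

We have $|g_0|\le1$, and $\hat x\cdot g_0\ge k\min(1,r)$ by the Paley--Zygmund inequality. Convexity of $\log\cosh$ gives $x\cdot g_b\ge\max(0,\E|\zeta|-b-1)$, where $\E|\zeta|\ge kr$. Finally,
$$
|g_b|\le\big(\E(1-\tanh(b+\zeta))^2\big)^{1/2}\le2e^{-b}+2e^{-b^2/(8r^2)}.
$$
Since $\eta\ge p^{-2}$, we have $b\ge2\ell$. Thus $|g_b|\le4p^2$ and $q^2\le4p^2N$ for $r\le2a$, where $a=b/(8\sqrt\ell)=K_1\eta p/8$. For $1\le r\le2a$ it follows that $h\ge kr/(\eta p)$. So $h\ge2$ on $[a,2a]$ if $K_1$ is large.

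By (\ref{hup}), $h\le K\max(1,r)/(\eta p)$ everywhere. For $r\ge K_3b$ we have $|\bar G|\ge k$, and so $h\le Kr/\eta$. Put $r_2=k_3\eta$ with $k_3$ small. We may take $\bar h=Kr/(\eta p)$ on $[1,K_3b]$, and $\bar h=1/2$ on the rest of $(0,r_2]$. For $r\le K_3b$, the integral in Lemma \ref{select} is at least
$$
\frac12\log\frac{r_2}{K_3b}-\frac{KK_3b}{\eta p}\ge\frac\ell2-K\sqrt\ell\ge1
$$
when $p$ is small. For $K_3b\le r\le r_1=r_2/2$ it is at least $\frac12\log2$. The lemma applies, and $\sigma^2\ge kN/\alpha$ on $\{r\ge r_1\}$.
\end{pf}

\section{Conclusions}\label{concl}
It is common in simulations to wait a number of rounds proportional to $P$ and then treat the game as stationary. For $\alpha<\alpha_c$ and $\Gamma<4\alpha/(1+\sqrt\alpha)^2$, this rule is correct in total variation up to a factor of order $\log N$, and that factor is necessary. This holds for the game and, from the worst start in a ball, for its continuum limit. For the continuum limit at small $\alpha$, Theorem \ref{meta} shows that the restriction on $\Gamma$ has the right order.

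With faster learning, an apparently stationary state can be misleading. In case {\it i)} of Theorem \ref{meta}, with $\delta$ at the upper end of its range, the volatility per agent stays $O(\log(1/\alpha))$ for an exponential time. Under the invariant measure it is at least of order $1/\alpha$. Thus the limits $N\to\infty$ and $t\to\infty$ cannot be exchanged. The cause is the feedback of the volatility on the noise. If $\sigma^2$ is replaced by a constant of order $N$, condition (\ref{contr}) is automatic, and the proof of Proposition \ref{crit} gives a logarithmic waiting time for every $\Gamma$ and every $\alpha<\alpha_c$.

Our exponential bounds are proved only for equation (\ref{sde}) and for small $\alpha$, and we have not optimized $\alpha_0$. Equation (\ref{sde}) truncates the generator of the game and approximates its diffusion matrix \cite{CH}, so its rare events need not be those of the game. We do not settle whether the discrete game has exponential waiting times at fixed $\alpha$, or whether it has cutoff in the range of Theorem \ref{discrete}.

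\section{Appendix}

\begin{teo}[\cite{YBK,RV}]\label{rmt}
In probability, $\|X\|^2\to(1+\sqrt\alpha)^2/2$. If $P\le N/2$, a fixed submatrix of $X$ formed by at least $3N/4$ rows has least singular value at least $c$ with probability at least $1-e^{-cN}$, where $c$ is absolute.
\end{teo}

\begin{teo}[Convex Gaussian min-max theorem, \cite{TOH}]\label{cgmt}
Let $M,z,z'$ have independent standard Gaussian entries. Let $\psi(m,v)$ be continuous and convex--concave on a product of compact convex sets. Define
$$
\Phi=\min_m\max_v\,[v\cdot Mm+\psi],\qquad \Phi'=\min_m\max_v\,[\,|m|\,z\cdot v+|v|\,z'\cdot m+\psi].
$$
Then $\pr\{|\Phi-a|>t\}\le2\pr\{|\Phi'-a|\ge t\}$ for all $a\in\R$ and $t>0$.
\end{teo}

\begin{teo}[\cite{Ver}, Section 8.3]\label{vc}
Over a class of sets of VC dimension $d$, the largest deviation between the empirical measure of $N$ i.i.d.\ points and their law has mean at most $K\sqrt{d/N}$. By the bounded differences inequality, it exceeds its mean by $t$ with probability at most $e^{-2Nt^2}$.
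\end{teo}

\begin{teo}[Bismut--Elworthy--Li formula, \cite{EL}]\label{bel}
Suppose that the coefficients of (\ref{usde}) are smooth with bounded derivatives, and that $\theta$ is bounded away from zero. Let $w_t$ be the derivative of the flow in the direction $w_0$. For bounded measurable $f$,
$$
\nabla\cP_1f\cdot w_0=\E\Big[f(u_1)\int_0^1\theta(u_t)^{-1}w_t\cdot dW_t\Big].
$$
\end{teo}

\begin{teo}[Rio, \cite{Rio}]\label{rio}
Let $\zeta_i$ be independent centred variables with total variance $v>0$. Their sum can be coupled to a centred Gaussian of variance $v$ with mean square error at most $Kv^{-1}\sum_i\E\zeta_i^4$, where $K$ is absolute. In particular, the error is at most $4K$ if $|\zeta_i|\le2$.
\end{teo}

\begin{thebibliography}{99}
\bibitem{AC} J. M. Altschuler, S. Chewi, Shifted composition I: Harnack and reverse transport inequalities, arXiv:2311.14520.
\bibitem{Arthur} W. B. Arthur, Inductive reasoning and bounded rationality, Amer. Econ. Rev. 84 (1994), 406--411.
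\bibitem{CGGS} A. Cavagna, J. P. Garrahan, I. Giardina, D. Sherrington, Thermal model for adaptive competition in a market, Phys. Rev. Lett. 83 (1999), 4429.
\bibitem{CMZ} D. Challet, M. Marsili, R. Zecchina, Statistical mechanics of systems with heterogeneous agents: minority games, Phys. Rev. Lett. 84 (2000), 1824.
\bibitem{CZ} D. Challet, Y.-C. Zhang, Emergence of cooperation and organization in an evolutionary game, Physica A 246 (1997), 407--418.
\bibitem{CH} A. C. C. Coolen, J. A. F. Heimel, Dynamical solution of the on-line minority game, arXiv:cond-mat/0107600.
\bibitem{EL} K. D. Elworthy, X.-M. Li, Formulae for the derivatives of heat semigroups, J. Funct. Anal. 125 (1994), 252--286.
\bibitem{GMS} J. P. Garrahan, E. Moro, D. Sherrington, Continuous time dynamics of the thermal minority game, arXiv:cond-mat/0004277.
\bibitem{HM} M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, Progr. Probab. 63 (2011), 109--117.
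\bibitem{HMS} M. Hairer, J. C. Mattingly, M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, Probab. Theory Related Fields 149 (2011), 223--259.
\bibitem{HC} J. A. F. Heimel, A. C. C. Coolen, Generating functional analysis of the dynamics of the batch minority game with random external information, arXiv:cond-mat/0012045.
\bibitem{KM} S. B. Korada, A. Montanari, Applications of the Lindeberg principle in communications and statistical learning, IEEE Trans. Inform. Theory 57 (2011), 2440--2450.
\bibitem{LLP} D. A. Levin, M. J. Luczak, Y. Peres, Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability, Probab. Theory Related Fields 146 (2010), 223--265.
\bibitem{LR} T. Lindvall, L. C. G. Rogers, Coupling of multidimensional diffusions by reflection, Ann. Probab. 14 (1986), 860--872.
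\bibitem{MC} M. Marsili, D. Challet, Continuum time limit and stationary states of the minority game, Phys. Rev. E 64 (2001), 056138.
\bibitem{Ortisi} M. Ortisi, Polynomial rate convergence to an invariant measure for the continuum time limit of the Minority Game, arXiv:0706.3114.
\bibitem{Ped} F. Pedrotti, Entropy-Wasserstein regularization, defective local concentration and a cutoff criterion beyond non-negative curvature, arXiv:2601.13259.
\bibitem{PS} F. Pedrotti, J. Salez, A transport approach to the cutoff phenomenon, arXiv:2509.08560.
\bibitem{Rio} E. Rio, Upper bounds for minimal distances in the central limit theorem, Ann. Inst. H. Poincar\'e Probab. Statist. 45 (2009), 802--817.
\bibitem{RV} M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009), 1707--1739.
\bibitem{Salez} J. Salez, Cutoff for non-negatively curved diffusions, arXiv:2501.01304.
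\bibitem{TOH} C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, Proc. COLT 2015, 1683--1709.
\bibitem{Ver} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{ULA} When do unadjusted Langevin algorithms mix abruptly?, arXiv:2612.45645.
\bibitem{YBK} Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, Probab. Theory Related Fields 78 (1988), 509--521.
\end{thebibliography}

\end{document}
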